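# An Outcome Space Merging Algorithm for Nearly Polyhedral Convex Multiplicative Programs, with a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome space algorithms minimize a product of $p$ positive convex functions by solving a sequence of convex programs. This article bounds the number of these programs when the outcome set lies within a factor $e^\delta$ of an unknown polyhedron with $k$ inequalities, and the geometric mean of the functions is to be minimized within a factor $e^{\kappa\delta}$. Once $\kappa$ is about $\log_2p$, a randomized algorithm needs a number of programs that is polynomial in $k$ and $p$ and logarithmic in $1/\delta$. In a black-box model with function values in $[1,2]$, $\delta\ge p^{-4}$ and $p^4\le k\le p^{O(1)}$, the order $\log p$ is necessary. In the same model, for each fixed integer $\kappa\ge3$, the logarithm of the number of programs needed lies between $p^{1/(\kappa+1)-o(1)}$ and $p^{1/(\kappa-2)+o(1)}$. When $\kappa$ is of order $p^4$ times a logarithm, a deterministic cut rule limits outer approximation to $k$ cuts, whatever the trial points. Only convex programs are counted. The remaining work in outcome space can be exponential in $p$.

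**Key words:** Multiplicative programming, Global optimization, Outer approximation, Oracle complexity, Polyhedral approximation

## 1. Introduction

The problem studied in this article is

$$(P_D)\qquad \phi=\min\prod_{j=1}^p f_j(x),\quad\text{s.t. }x\in D.$$

Here $p\ge2$, the set $D\subseteq\mathbb R^n$ is nonempty, compact and convex, and each $f_j$ is finite, convex and positive on $D$. We scale the functions so that $1\le f_j\le M$ on $D$ for a known $M\ge2$. A point of $D$ is *$\varepsilon$-optimal* if its objective value is at most $e^{p\varepsilon}\phi$. The problem is NP-hard already for two linear functions [20].

For general $p$, Thoai [22], Kuno et al. [19] and Jaumard et al. [17] gave global algorithms that work in the outcome space $\mathbb R^p$. Benson [5] combined branch and bound with outer approximation so that no vertices are computed and each iteration solves just one convex program in $x$. His analysis proves convergence but does not bound the total number of these programs. The approximation schemes in [16, 21] do have bounds, which are exponential in $p$. So are the worst-case bounds for approximating a convex set by polyhedra [1, 2].

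For an outcome set that is a polyhedron with $k$ facets, outer approximation needs at most $k$ cuts, provided that the cuts define facets (see [12]). This holds however many vertices there are. The argument is fragile, however. An arbitrarily small truncation turns every vertex into a facet, and supporting hyperplanes can then be nearly useless (see Section 6).

For sets that are only close to a small polyhedron, less is known. Clarkson [10] and Blum et al. [7] compute small approximations of explicitly given polytopes. Daskalakis et al. [13] compare the number of optimizations with the size of the best approximation when $p=2$. Bhattacharyya et al. [6] learn a polytope from approximate optimization, using a number of calls that is polynomial for fixed accuracy.

Our aim is to determine when closeness to a polyhedron with few facets makes few convex programs sufficient. Suppose that the outcome set is within a factor $e^\delta$ of an unknown polyhedron with $k$ inequalities, and that a $\kappa\delta$-optimal solution is wanted. We prove three results.

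1. For $\kappa=(1+o(1))\log_2p$, the expected number of convex programs can be held to $k^{2+o(1)}p^{2+o(1)}\log(2+\delta^{-1}\log M)$ as $p\to\infty$. Smaller values of $\kappa$ can be had for a higher power of $k$ (Theorem 4.1).
2. In the black-box setting described in the abstract, this trade-off is nearly optimal. In particular, polynomially many programs suffice if and only if $\kappa=\Omega(\log p)$ (Theorem 4.2 and Corollary 4.1).
3. For $\kappa$ of order $p^4\log(pM/\varepsilon)$, where $\varepsilon=\kappa\delta\le1$, a deterministic rule generates at most $k$ cuts, each from polynomially many convex programs (Theorem 5.1).

The proofs borrow several ideas. Bounding a family of points by assigning them to facets is the hiding set argument [4, 18]. The logarithmic loss from repeated averaging, and entropy as the example that forces it, come from the theory of approximately convex functions [14, 15]. The sampling analysis follows [8, 10]. The lower bound uses the relation between entropy and a stable law found by Clifford and Cosma [11], and it hides random constraints behind a fixed one, as in [9]. The determinant exchanges in Section 5 resemble those in [3].

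Section 2 sets up the outcome space, and Section 3 gives the two operations on which the algorithm rests. Section 4 states the algorithm and the upper and lower bounds. Section 5 gives the deterministic cut rule. Section 6 contains an example and Section 7 concludes. The lower bound is proved in the Appendix.

## 2. The outcome space formulation

Logarithms are natural unless a base is shown, and $\mathbf 1$ is the vector of ones. Let $f=(f_1,\dots,f_p)$, and put

$$Y=f(D)+\mathbb R^p_+,\qquad g(y)=\Big(\prod_{j=1}^py_j\Big)^{1/p}.$$

The *outcome set* $Y$ is closed and convex, and the minimum of $g$ on $Y$ is $\phi^{1/p}$. A *cut* is a vector $u\ge0$ with $\langle u,y\rangle\ge1$ for all $y\in Y$.

**DEFINITION 2.1.** For $\delta>0$, let $N(\delta)$ be the least number of cuts $a^i$ such that the polyhedron $P=\{y\ge0\mid\langle a^i,y\rangle\ge1\text{ for all }i\}$ satisfies $Y\subseteq P\subseteq e^{-\delta}Y$.

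For $y>0$ we use the following radial version of the subproblem in [5]:

$$(T(y))\qquad\min\lambda,\quad\text{s.t. }f(x)\le\lambda y,\ x\in D.$$

Let $\sigma(y)$ be the reciprocal of its optimal value. All convex programs are assumed to be solved exactly, with their multipliers.

**LEMMA 2.1.**

(a) *The function $\sigma$ is concave, nondecreasing and positively homogeneous. Also, $\sigma(y)\ge1$ if and only if $y\in Y$, and $\min_jy_j/M\le\sigma(y)\le\min_jy_j$.*

(b) *Every cut $u$ satisfies $\langle u,y\rangle\ge\sigma(y)$. Solving $(T(y))$ yields a cut $u(y)$ for which equality holds.*

(c) *If $N(\delta)\le k$, there are cuts $a^1,\dots,a^k$ with*
$$\min_i\langle a^i,y\rangle\le e^\delta\sigma(y)\quad\text{for all }y>0.\tag{1}$$

*Proof.* We have $\sigma(y)=\max\{t>0\mid y/t\in Y\}$. This gives the inequality in (b) and all of (a) except concavity. Slater's condition holds for $(T(y))$, since $\lambda$ may be large. Hence there is a multiplier $w\ge0$ with $\langle w,y\rangle=1$ and $\langle w,f(x)\rangle\ge1/\sigma(y)$ on $D$. Take $u(y)=\sigma(y)w$. This proves (b) and exhibits $\sigma$ as a minimum of linear functions, so $\sigma$ is concave.

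For (c), take the cuts of Definition 2.1 and let $t$ be the left side of (1). Then $y/t\in P\subseteq e^{-\delta}Y$, so $\sigma(y)\ge e^{-\delta}t$. □

## 3. Merging and sampling operations

Assume that $N(\delta)\le k$. Fix integers $r\ge2$ and $L\ge1$ such that

$$B:=r^L\ge(L+1)^2(p+1).\tag{2}$$

The number $k$ and the cuts $a^i$ appear only in the analysis.

### 3.1. MERGING

The algorithm does not keep the cuts found at its trial points. It collects the points into groups and cuts at the centroids of large groups.

**DEFINITION 3.1.** A *group of level $j$* is a list of $r^j$ points $z$ with $\sigma(z)=1$ whose centroid $c$ satisfies $\sigma(c)\le e^{j\delta}$. A group of level $L$ is *complete*.

A group of level $j<L$ is *inserted* as follows. For each choice of $r-1$ groups waiting at level $j$, form their union with the new group and evaluate $\sigma$ at its centroid. As soon as a value at most $e^{(j+1)\delta}$ is found, remove these $r$ groups and insert their union at level $j+1$. If no choice succeeds, the new group waits at level $j$. Complete groups are set aside.

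**THEOREM 3.1.**

(a) *At most $(r-1)k$ groups wait at any level. Hence fewer than $kB$ points wait in all, and each new group causes at most $(ek)^{r-1}$ evaluations at its own level.*

(b) *If $c$ is the centroid of a complete group, then at least $B/(L+1)$ of its points $z$ satisfy $\langle u(c),z\rangle\le e^{(L+1)\delta}$.*

*Proof.* Any $r$ groups waiting at one level failed the test when the last of them arrived. By (1), we may assign to each waiting group of level $j$, with centroid $c$, an index $i$ such that $\langle a^i,c\rangle\le e^{(j+1)\delta}$. If $r$ groups had the same index, the centroid $\bar c$ of their union would satisfy

$$\sigma(\bar c)\le\langle a^i,\bar c\rangle\le e^{(j+1)\delta},$$

and the test would have succeeded. So at most $(r-1)k$ groups wait at level $j$. The rest of (a) follows from $\sum_{j<L}(r-1)kr^j<kB$ and $\binom{(r-1)k}{r-1}\le(ek)^{r-1}$.

In (b), the numbers $\langle u(c),z\rangle-1$ are nonnegative and have mean $\sigma(c)-1\le e^{L\delta}-1$. By Markov's inequality and the convexity of the exponential, the fraction of them that exceed $e^{(L+1)\delta}-1$ is at most

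$$\frac{e^{L\delta}-1}{e^{(L+1)\delta}-1}\le\frac L{L+1}.\qquad\square$$

### 3.2. SAMPLING

We next show that a few cuts which dispose of many randomly drawn points also dispose of many points that were not drawn. For $a\in\mathbb R^p$, let

$$S_a=\{y>0\mid\langle a,y\rangle\le g(y)\}.$$

These sets are halfspaces in the variable $y/g(y)$. Put $d=p+1$. By Sauer's lemma (see [8]), they pick out at most $(e\nu/d)^d$ subsets of any list of $\nu\ge d$ points. Let

$$G=\lceil700k^{1/L}\rceil,\qquad\alpha=\frac1{4(L+1)G}.$$

**THEOREM 3.2.** *Draw $y^1,y^2,\dots$ independently and uniformly from a finite set $\Lambda$ of positive vectors. With probability at least $1/2$, the following holds for every $t=1,\dots,k$. If a union of $t$ sets $S_a$ contains at least $tB/(L+1)$ of the first $2tB$ draws, then it contains more than $\alpha|\Lambda|$ points of $\Lambda$.*

*Proof.* Let $b=B/((L+1)d)$. By (2), $b\ge L+1\ge2$. Fix $t$ and put $s=tB/(L+1)=tbd$. Among the first $2tBG$ draws, call the first $2tB$ *early* and the others *late*.

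Suppose that the assertion fails for $t$, and choose an offending union using only the early draws. The expected number of late draws in it is at most $2tBG\alpha=s/2$. With conditional probability at least $1/2$, it therefore contains at most $s$ late draws. So the failure probability is at most twice the probability of the following event $E$: some union of $t$ sets $S_a$ contains at least $s$ early draws and at most $s$ late draws.

Condition on the $2tBG$ draws up to their order, which is uniformly random. Consider a fixed subset of $q$ draws. To have the counts required in $E$, at least $q_0=\lceil\max\{s,q/2\}\rceil$ of its members must be early. This has probability at most $2^qG^{-q_0}\le(4/G)^s$. Summing over the subsets that unions can pick out gives

$$\Pr(E)\le\Big(\frac{2etBG}d\Big)^{dt}\Big(\frac4G\Big)^{tbd}=\Big[8etb(L+1)\Big(\frac4G\Big)^{b-1}\Big]^{dt}.$$

Since $t\le k$ and $b\ge L+1$, the bracket is at most $8eb^2\,175^{1-b}$, which is below $1/2$ for all $b\ge2$. As $d\ge3$, the total failure probability is at most $2\sum_{t\ge1}8^{-t}=2/7$. □

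## 4. The algorithm and its complexity

Let $J=\lceil\delta^{-1}\log M\rceil$ and $\Gamma=\{1,e^\delta,\dots,e^{J\delta}\}^p$. Each point of $\Gamma$ represents a ray. For a cut $u$, the number $g(y)/\langle u,y\rangle$ is a lower bound for $g$ on the part of the ray through $y$ that lies in $Y$. A ray is fathomed when this bound comes close to the incumbent value $UB$.

**MERGING ALGORITHM**

**Step 0.** Set $\Lambda=\Gamma$, $U=\emptyset$, $UB=+\infty$ and $i=1$.

**Step $i$.1.** Start with no groups. Repeat the following until at least half of the points drawn in this step lie in complete groups.

- Draw $y$ uniformly from $\Lambda$ and solve $(T(y))$, obtaining $x\in D$.
- If $g(f(x))<UB$, set $UB=g(f(x))$ and $x^c=x$.
- Insert $y/\sigma(y)$ as a group of level 0.

**Step $i$.2.** For each complete group, add to $U$ the cut $u(c)$ at its centroid $c$.

**Step $i$.3.** Delete from $\Lambda$ every $y$ such that
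$$UB\,\langle u,y\rangle\le e^{(L+1)\delta}g(y)\quad\text{for some }u\in U.\tag{3}$$

**Step $i$.4.** If $\Lambda=\emptyset$, stop and return $x^c$. Otherwise increase $i$ by one and go to Step $i$.1.

**THEOREM 4.1.** *Suppose that (2) holds and $N(\delta)\le k$. With probability one, the algorithm stops with an $(L+2)\delta$-optimal solution. The expected number of programs $(T(y))$ that it solves is*

$$O\big(pL\,r^L(ek)^{r+1/L}\log(2+\delta^{-1}\log M)\big),\tag{4}$$

*with an absolute implied constant.*

*Proof.* Let $x^*$ be optimal, and round $f(x^*)$ up to a point $y\in\Gamma$. Then $y\in Y$ and $g(y)\le e^\delta\phi^{1/p}$. When $y$ is deleted, (3) and $\langle u,y\rangle\ge1$ give $UB\le e^{(L+2)\delta}\phi^{1/p}$. So the output is correct.

Each draw completes at most one group. By Theorem 3.1(a), Step $i$.1 ends no later than the completion of the $k$th group. It thus ends with $t$ complete groups, where $1\le t\le k$, after at most $2tB$ draws. At most $4kB$ groups are formed, so the iteration solves at most

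$$2kB+4kB(ek)^{r-1}\le2B(ek)^r$$

programs.

For each drawn $y$, the point $z=y/\sigma(y)$ satisfies $f(x)\le z$, so $UB\le g(z)$. By Theorem 3.1(b) and homogeneity, at least $tB/(L+1)$ draws satisfy (3) with one of the $t$ new cuts. For each cut, (3) defines a set $S_a$. By Theorem 3.2, with probability at least $1/2$ given the past, the iteration deletes more than a fraction $\alpha$ of $\Lambda$. The expected number of iterations is therefore at most $2(1+\alpha^{-1}\log|\Gamma|)$. Since $\log|\Gamma|\le p\log(2+\delta^{-1}\log M)$, (4) follows. □

For $r=2$, the least $L$ satisfying (2) is $(1+o(1))\log_2p$. This gives the first result listed in the Introduction.

For the lower bound we allow more general subproblems. In a *call*, an algorithm names any finite convex function $\psi$ on $\mathbb R^p$. It receives a minimizer $y$ of $\psi$ on $Y\cap[1,M]^p$, a point $x\in D$ with $f(x)\le y$, and the normal cone of $Y\cap[1,M]^p$ at $y$. The algorithm has no control over ties and no other access to the problem. Its other computations are free. Weighted sums and projections are calls. So is $(T(y))$ with its multipliers, by taking $\psi(z)=\max_jz_j/y_j$.

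**THEOREM 4.2.** *Let $p$ exceed an absolute constant, let $k\ge p^4$ be an integer, and let $r\ge2$ be real. Suppose that*

$$\kappa:=\frac{\log\big(p/(r\log k)\big)-4}{\log r+5}\ge1.\tag{5}$$

*Then there is a $\delta\ge p^{-4}$ with the following property. For every randomized algorithm that makes at most $k^r$ calls, there is a problem $(P_D)$ with $f(x)=x$, $D\subseteq[1,2]^p$ and $N(\delta)\le k$ on which it returns a $\kappa\delta$-optimal solution with probability at most $4/k$.*

*Proof.* The construction is given in the Appendix.

Let $Q(p,k,\kappa)$ be the least number of calls that suffices, for every given $\delta\ge p^{-4}$, to find a $\kappa\delta$-optimal solution with probability $2/3$ for every problem with $M=2$ and $N(\delta)\le k$.

**COROLLARY 4.1.** *Let $p\to\infty$ with $p^4\le k\le p^{O(1)}$.*

(a) *$Q(p,k,\kappa)$ is bounded by a polynomial in $p$ if and only if $\kappa=\Omega(\log p)$.*

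(b) *For each fixed integer $\kappa\ge3$,*
$$p^{1/(\kappa+1)-o(1)}\le\log Q(p,k,\kappa)\le p^{1/(\kappa-2)+o(1)}.$$

*Proof.* By Markov's inequality, three times the bound in Theorem 4.1 is an upper bound for $Q$ whenever $L+2\le\kappa$.

If $\kappa\ge c_0\log p$ for a constant $c_0>0$, take $L=\lfloor c_0\log p\rfloor-2$ and $r=\lceil e^{2/c_0}\rceil$. Then (2) holds for large $p$, and (4) is polynomial. Conversely, if $Q\le k^r$ for a fixed $r\ge2$, then $\kappa$ exceeds the value in (5), which is $\Omega(\log p)$. This proves (a).

For the upper bound in (b), take $L=\kappa-2$ and the least $r$ satisfying (2), so that $r=O(p^{1/L})$. For the lower bound, $r=(e^{-4-5\kappa}p/\log k)^{1/(\kappa+1)}$ solves (5). □

## 5. Computational issues

Maintaining $\Lambda$ and drawing from it involve neither $D$ nor $f$, but doing so by enumeration takes time exponential in $p$. One may prefer trial points supplied by an existing procedure, such as branch and bound. This section gives a cut rule that accepts arbitrary trial points, at the price of a larger ratio $\varepsilon/\delta$.

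Let $0<\varepsilon\le1$. Define $\tau\in(0,1)$, $R$, $\gamma$ and $\delta$ by

$$R=p\log\frac{pM^2}\tau+4p,\qquad3R\tau=\varepsilon,\qquad\gamma=\frac1{36p},\qquad\delta=\frac{\tau\gamma^2}{4p}.\tag{6}$$

Such a $\tau$ exists by continuity. We have $R=O(p\log(pM/\varepsilon))$ and $\varepsilon/\delta=O(p^4\log(pM/\varepsilon))$.

Let $C$ be the cone generated by $[1,M]^p$, and set $\sigma(0)=0$. For a cut $u$ and $z\in C$, put

$$F_u(z)=\frac{\langle u,z\rangle-(1-\tau)\sigma(z)}\tau.$$

This function is convex and positively homogeneous, and $F_u(z)\ge\langle u,z\rangle\ge\sigma(z)$.

Scale the trial point $y\in C$ so that $\sigma(y)=1$. For a basis $Z=(z^1,\dots,z^p)$ of vectors in $C$, let $c=y+\sum_jz^j$ and

$$\Psi(Z,u)=\log|\det Z|-F_u(y)-\sum_jF_u(z^j).$$

The cut $u$ enters only through the term $-\langle u,c\rangle/\tau$. Hence $\Psi(Z):=\Psi(Z,u(c))$ is the maximum of $\Psi(Z,u)$ over all cuts. Set $\Psi=-\infty$ for singular $Z$.

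**CUT RULE**

**Step 0.** Set $z^j=y+\tau(\mathbf 1+\mathbf e_j)$ for each $j$, where $\mathbf e_j$ is the $j$th unit vector.

**Step 1.** Let $u=u(c)$, and let $\xi_j(z)$ be the $j$th coordinate of $z$ in the basis $Z$. For each $j$ and each sign, consider two replacements for $z^j$: the vector $(1\pm\gamma)z^j$, and a solution of the convex program
$$\max\ \pm\xi_j(z),\quad\text{s.t. }F_u(z)\le1,\ z\in C.\tag{7}$$

**Step 2.** If some replacement increases $\Psi(Z)$ by more than $\gamma^2$, make it and go to Step 1. Otherwise return $u$.

**THEOREM 5.1.** *Let $\delta$ be given by (6), and suppose that $N(\delta)\le k$. Apply the Cut Rule to a sequence of trial points in $[1,M]^p$, each of which has $\sigma<e^{-\varepsilon}$ and satisfies all cuts returned earlier. Then the sequence has at most $k$ terms. Each cut excludes its trial point and is found by solving $O(p^4\log(pM/\varepsilon))$ programs of the forms $(T(y))$ and (7).*

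*Proof.* The scaled point satisfies $y\ge\mathbf 1$, so initially $y\le z^j\le(1+2\tau)y$. With $u=u(y)$ this gives $F_u(y)=1$ and $F_u(z^j)\le3$. Also $\det Z=\det(\tau I+(y+\tau\mathbf 1)\mathbf 1^T)\ge\tau^p$. Hence initially $\Psi(Z)\ge p\log\tau-4p$.

By Lemma 2.1(a), $\|z\|\le pM^2F_u(z)$ on $C$. Hadamard's inequality and $\log s\le s$ then give

$$\Psi(Z,u)\le p\log(pM^2)-F_u(y).$$

So there are at most $R/\gamma^2$ replacements, and each pass through Step 1 costs $O(p)$ programs. Moreover, the returned cut satisfies

$$F_u(y)\le R,\qquad\text{and hence}\qquad\langle u,y\rangle\le1+\varepsilon/3.\tag{8}$$

The original trial point is a multiple of $y$ by a factor less than $e^{-\varepsilon}$, so this cut excludes it.

Now let $Z$ and $u$ be final. Replacing $z^j$ by a solution $z$ of (7) changes $\Psi(\cdot,u)$ by at least $\log|\xi_j(z)|-1$. Since no replacement is accepted and $e^{1+\gamma^2}<3$,

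$$|\xi_j(z)|\le3F_u(z)\quad\text{for all }z\in C.\tag{9}$$

Let $a$ be any cut with $\langle a,c\rangle\le\sigma(c)+\tau\gamma^2$. Then $\Psi(Z,a)\ge\Psi(Z)-\gamma^2$. Since scaling $z^j$ is not accepted either, $\log(1\pm\gamma)\mp\gamma F_a(z^j)\le2\gamma^2$. Using $\log(1\pm\gamma)\ge\pm\gamma-\gamma^2$, we obtain

$$|F_a(z^j)-1|\le3\gamma.\tag{10}$$

This applies to $a=u$. Together with (8), it gives $\sigma(c)=\langle u,c\rangle\le4/3+p(1+3\gamma)\le2p$. Therefore $(e^\delta-1)\sigma(c)\le\tau\gamma^2$, and by (1), inequality (10) also applies to one of the cuts $a^i$. The function $F_{a^i}-F_u$ is linear, so (9) and (10) yield

$$|F_{a^i}(z)-F_u(z)|\le18p\gamma F_u(z)=\tfrac12F_u(z)\quad\text{for all }z\in C.\tag{11}$$

Assign this index $i$ to $u$. Suppose that a later cut $u'$, returned for the scaled point $y'$, receives the same index. By (11) and (8),

$$F_u(y')\le2F_{a^i}(y')\le3F_{u'}(y')\le3R,$$

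so $\langle u,y'\rangle\le1+\varepsilon$. But the later trial point satisfies the cut $u$ and has $\sigma<e^{-\varepsilon}$, so $\langle u,y'\rangle>e^\varepsilon$. This contradiction shows that the indices are distinct. □

For instance, let each trial point $y$ minimize $g$ over $[1,M]^p$ subject to the current cuts. After at most $k$ cuts we have $\sigma(y)\ge e^{-\varepsilon}$. The solution of $(T(y))$ then satisfies $f(x)\le e^\varepsilon y$ and is $\varepsilon$-optimal.

## 6. Example

Let $p=2m$ with $m\ge2$, and let

$$P=\{y\mid y\ge2\cdot\mathbf 1,\ \ y_{2l-1}+y_{2l}\ge6\text{ for }l=1,\dots,m\}.$$

The vertices of $P$ are the $2^m$ points $y^\chi=2(\mathbf 1+\chi)$, where the 0–1 vector $\chi$ selects one index from each pair. Take $\varepsilon,\delta>0$ with $e^{2\varepsilon+\delta}\le1+1/(4m)$. Obtain $Y$ from $P$ by imposing, for every $\chi$, the truncation

$$\langle2\cdot\mathbf 1-\chi,\,y\rangle\ge8me^\delta.$$

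Its left side equals $8m$ at $y^\chi$ and is at least $8m+2$ at every other vertex. Thus $e^\delta P\subseteq Y\subseteq P$ and $N(\delta)\le3m$. The set $Y$ is the outcome set for $f(x)=x$ and $D=Y\cap[2,6]^p$.

At the trial point $e^{-2\varepsilon}y^\chi$, program $(T(y))$ returns the truncation belonging to $\chi$. This cut excludes none of the other points $e^{-2\varepsilon}y^{\chi'}$. If these points are proposed in turn, the usual supporting hyperplane rule generates $2^m$ cuts, however small $\delta$ is.

By contrast, the midpoint of two complementary trial points lies on the ray through $3\cdot\mathbf 1$. The cut there is a convex combination of the inequalities $y_{2l-1}+y_{2l}\ge6$, and it excludes all $2^m$ trial points at once. When $\delta$ is at most the value in (6), the Cut Rule generates at most $3m$ cuts on any sequence allowed by Theorem 5.1.

## 7. Concluding remarks

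(1) In the sense of Corollary 4.1, closeness to a polyhedron with few facets makes polynomially many convex programs sufficient exactly when the tolerance exceeds the approximation error by a factor of order at least $\log p$. The number of vertices plays no role.

(2) The upper bounds use only that $g$ is continuous, positive, nondecreasing and homogeneous of degree one. They therefore also cover weighted geometric means and sums of such means.

(3) Two questions remain open here. One is whether arbitrary trial points can be handled with a logarithmic ratio $\varepsilon/\delta$. The other is the exact exponent in Corollary 4.1(b).

## Appendix

*Proof of Theorem 4.2.* We construct a random problem that agrees with one fixed problem near every point the algorithm is likely to see, but has a hidden better solution. Set

$$m=\lceil(r+2)\log k\rceil,\qquad q=\lfloor p/m\rfloor,\qquad\beta=\log q-1,\qquad K=\lfloor k/p\rfloor-2,$$

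$$\eta=p^{-2},\qquad\theta=1-\eta\log m,\qquad A=m(1+\eta\beta),\qquad\delta=(\log r+5)m/p^4.$$

We have $m\le2.5\,r\log k$. From (5) it follows that $r\le p$, $p/m>6000$ and $q\ge p/(5r\log k)$. Hence $2\le\beta\le\log p$, and

$$\kappa\delta\le(\beta-1)m/p^4.\tag{12}$$

Divide the coordinates into $m$ blocks of sizes $p_l\ge q$. We work with the variable $w=p(y-\mathbf 1)$. Write $w^l$ for block $l$ of $w$, and $|w|$ for the sum of its coordinates.

**Entropy.** For $w\ge0$, let

$$H(w)=\sum_jw_j\log\frac{|w|}{w_j},\qquad h(w)=H(w)-|w|\log m,$$

where terms with $w_j=0$ are omitted. The function $H$ is continuous, concave, nonnegative and positively homogeneous. We use the mixing bound, Gibbs' inequality and a consequence of the chain rule:

$$H(w+w')\le H(w)+H(w')+|w+w'|\log2,\tag{13}$$

$$H(w')\le\sum_jw'_j\log\frac{|w|}{w_j}\quad\text{if }0\le w'\le w,\tag{14}$$

$$h(w)\le\sum_lH(w^l).\tag{15}$$

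**Random linear functions.** There is a real random variable $X$, with a skewed stable law of index one, such that $\mathbb Ee^{-sX}=s^s$ for all $s>0$ [11, Lemma 2.1]. Let $v^1,\dots,v^K\in\mathbb R^p$ have independent coordinates, each distributed as $1+X$. Fix $w\ge0$ with $w\ne0$, and put $V=(\langle v^i,w\rangle-h(w))/|w|$. By independence,

$$\mathbb Ee^{-sV}=\Big(\frac s{em}\Big)^s.$$

Markov's inequality with $s=m$ gives

$$\Pr\big(\langle v^i,w\rangle\le h(w)\big)\le e^{-m}.\tag{16}$$

Next take $s=(\log k)/4\ge1$. By the Paley–Zygmund inequality, $e^{-sV}$ is at least half its mean with probability at least

$$\frac{(\mathbb Ee^{-sV})^2}{4\,\mathbb Ee^{-2sV}}=4^{-s-1}\ge\tfrac14k^{-0.35}.$$

In that event, $V\le\log(2em/s)\le\log(20er)$.

The $\varepsilon$-net theorem [8] states that, for $0<\zeta\le1/2$, a sample of $O(p\zeta^{-1}\log\zeta^{-1})$ independent points from any distribution on $\mathbb R^p$ meets every halfspace of probability at least $\zeta$, with probability at least $0.9$. For $\zeta=k^{-0.35}/4$ the required size is $O(k^{0.6}\log k)$, while $K\ge k^{0.75}-3$. So with probability at least $0.9$,

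$$\min_i\langle v^i,w\rangle\le h(w)+|w|\log(20er)\quad\text{for all }w\ge0.\tag{17}$$

**The problem.** Independently of the $v^i$, form a set $\omega$ by choosing one index uniformly and independently from each block. Let $\chi$ be its indicator vector, so that $h(\chi)=0$. Put $\mu(w)=\min_{j\in\omega}w_j$ and

$$h_\omega(w)=\max\{h(w-t\chi)+t\beta m\mid0\le t\le\mu(w)\}.$$

This function is continuous, concave and positively homogeneous, and $h_\omega\ge h$. Taking $t=\mu(w)$ and using (13),

$$h_\omega(w)\ge h(w)+\beta m\mu(w)-|w|\log2.\tag{18}$$

Let $\ell(w)=|w|+\eta h_\omega(w)$. Then $\ell$ is superadditive and $\ell(w)\ge\theta|w|$. Define

$$\begin{aligned}
W&=\{w\ge0\mid|w^l|\ge1\text{ for all }l\},\\
W_0&=\{w\in W\mid|w|+\eta h(w)\ge A\},\\
W_1&=\{w\in W\mid\ell(w)\ge A\},\\
W_2&=\{w\in W\mid|w|+\eta(\langle v^i,w\rangle+\beta mw_j)\ge A\text{ for all }i\le K,\ j\in\omega\}.
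\end{aligned}$$

Let $Y_0$, $Y$ and $P$ be the images of $W_0$, $W_1\cap W_2$ and $W_2$ under $w\mapsto\mathbf 1+w/p$. Put $D_0=Y_0\cap[1,2]^p$, $D=Y\cap[1,2]^p$ and $f(x)=x$. The set $D_0$ is not random.

Call the random choice *regular* if (17) holds and, for all $i$ and $j$, $v^i_j\ge-\log m$ and $\langle v^i,\chi\rangle\ge0$. Applying (16) to the unit vectors and to $\chi$, we see that the last two conditions fail with probability at most $K(p+1)e^{-m}\le2k^{-3}$. So the choice is regular with probability at least $1/2$.

**Claim 1.** *For a regular choice, $Y=D+\mathbb R^p_+$ and $N(\delta)\le k$.*

The linear functions defining $W_2$ have all coefficients at least $\theta$. Hence $W_1$ and $W_2$ are closed under increasing coordinates. They contain every $w\in W$ with $|w|\ge p$, because $\theta p\ge A$. Lowering to $p$ all coordinates that exceed $p$ therefore preserves membership. This proves $Y=D+\mathbb R^p_+$.

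The polyhedron $P\supseteq Y$ has $Km+p+m\le k$ inequalities. In the variable $y$, each has nonnegative coefficients and a positive right side, so it can be scaled to a cut.

Let $w\in W_2$. By (17) and (18),

$$A\le\ell(w)+\eta|w|\log(40er).$$

If $\ell(w)<A$, then $|w|<A/\theta$, and so

$$A-\ell(w)\le\eta m(1+\eta\beta)(\log r+4.7)/\theta.$$

Multiplying $y$ by $e^\delta$ adds at least $p\delta$ to each coordinate of $w$. It thus increases $\ell$ by at least

$$\theta p^2\delta=\theta\eta m(\log r+5).$$

This exceeds the deficit for large $p$, since $\log r\le\log p$ and both $1-\theta$ and $\eta\beta$ are at most $p^{-2}\log p$. Hence $e^\delta P\subseteq Y$, which proves the claim.

**Claim 2.** *For a regular choice, no point of $D_0$ is $\kappa\delta$-optimal for $(P_D)$.*

We have $\chi\in W_1\cap W_2$, so $\phi\le(1+1/p)^m$. Let $w\in W_0$, and let $s_l$ be the sum of $w_iw_j$ over the pairs $i<j$ in block $l$. From $\log(1+t)\le\sqrt t$, the Cauchy–Schwarz inequality and the arithmetic–geometric mean inequality,

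$$\eta H(w^l)\le\eta\sum_{j\text{ in block }l}\sqrt{w_j(|w^l|-w_j)}\le\eta\sqrt{2p_ls_l}\le\frac{s_l}p+\frac{\eta^2p\,p_l}2.$$

Put $t_l=|w^l|+s_l/p-1\ge0$. By (15) and the definition of $W_0$, we get $\sum_lt_l\ge\eta(\beta m-1/2)$. The product of the $y_j$ over block $l$ is at least $1+|w^l|/p+s_l/p^2=1+(1+t_l)/p$. Therefore, for large $p$,

$$\prod_jy_j\ge\Big(1+\frac1p\Big)^m\Big(1+\frac{(\beta-1/2)m}{p^2(p+1)}\Big)>\phi\,\exp\frac{(\beta-1)m}{p^3}.$$

By (12), the right side is at least $e^{p\kappa\delta}\phi$. This proves the claim.

**Claim 3.** *Fix $y\in\mathbb R^p$. With probability at least $1-(K+1)e^{-m}$, the following holds: if $y\in D_0$, then $D$ and $D_0$ coincide near $y$, and if $y\notin D_0$, then $y\notin D$.*

We may assume that $y\in[1,2]^p$ and $w\in W$, since otherwise $y$ lies in neither set. By the arithmetic–geometric mean inequality,

$$\mathbb E\prod_{j\in\omega}\frac{mw_j}{|w|}=\prod_l\frac{m|w^l|}{p_l|w|}\le q^{-m}.$$

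By Markov's inequality and (16), with the stated probability we have both

$$\prod_{j\in\omega}\frac{mw_j}{|w|}<e^{-\beta m}\qquad\text{and}\qquad\langle v^i,w\rangle>h(w)\ \text{ for all }i.\tag{19}$$

The first inequality implies $h_\omega(w)=h(w)$. This is clear if $\mu(w)=0$. Otherwise (14) gives, for $0\le t\le\mu(w)$,

$$h(w-t\chi)\le h(w)+t\sum_{j\in\omega}\log\frac{mw_j}{|w|}\le h(w)-t\beta m.$$

The first inequality in (19) persists near $w$, so $W_1$ and $W_0$ coincide near $w$. If $w\in W_0$, the second part of (19) makes all the random inequalities of $W_2$ strict at $w$. The claim follows.

**Conclusion.** For each convex $\psi$, fix a minimizer $y(\psi)$ on $D_0$. On a problem $D$, break ties by returning $x=y=y(\psi)$ whenever this point minimizes $\psi$ on $D$. If $D$ and $D_0$ coincide near $y(\psi)$, then by convexity it does minimize $\psi$ on $D$, and the two normal cones there are equal.

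Fix the random choices of the algorithm and run it on $D_0$ for at most $k^r$ calls. This produces at most $k^r$ answers and one output point, none of which depends on $\omega$ or the $v^i$. The conclusion of Claim 3 holds at all these points, except with probability at most

$$(k^r+1)(K+1)e^{-m}\le2/k.$$

Suppose that it holds at all of them and that the choice is regular. Then the algorithm receives the same answers on $D$ and returns the same point. If this point is outside $D_0$, it is infeasible. If it is in $D_0$, it is not $\kappa\delta$-optimal, by Claim 2.

Averaging over the algorithm's random choices and conditioning on regularity, the probability of success is at most $4/k$. Some regular choice therefore has success probability at most $4/k$, and by Claim 1 it satisfies $N(\delta)\le k$. □
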